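# Interval Targets Beat Exact Labels for the Nearest Neighbor Rule

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies predictors that fit every training interval in *regression with interval targets* (RIT) when the hidden labels are noisy. With exact labels, the squared risk of the nearest neighbor rule converges to twice the Bayes risk. We ask what happens when each label is hidden in a random interval of length at most $q$, following the model of Cheng et al. (2023). First, we show that rules reading a fixed number of neighbors pay an additive price of order $q^2$. Second, we introduce a parameter-free rule that intersects the intervals of successive neighbors, and we identify its limit law. Third, we prove that its limiting risk is **strictly below twice the Bayes risk**, for every $q>0$ and every distribution with bounded, noisy labels. The factor two is optimal, and the comparison fails for the loss $|z-y|^p$ whenever $1\le p<2$. Finally, we give a finite-sample bound that attains the minimax rate when the noise vanishes.

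## 1 Introduction

Exact regression labels are often harder to obtain than a range containing them. Cheng et al. (2023) formalized this situation as RIT. In their model, a label $y$ is replaced by an interval drawn uniformly from those that contain $y$ and have length at most $q$. Their *limiting method* penalizes a prediction by its distance to the interval. They established its consistency assuming that some predictor has zero risk.

Their motivating task, facial age estimation, does not meet this assumption, since a photograph does not determine an age. A rich model can nevertheless place every training prediction inside its interval, and it then fits part of the noise. For exact labels, the cost of fitting noise has a classical benchmark: the nearest neighbor rule has limiting squared risk $2R^\star$, where $R^\star$ is the Bayes risk (Cover & Hart, 1967; Cover, 1968). *Is there a Cover–Hart theorem for predictors with zero limiting loss, and how does it deteriorate as $q$ grows?*

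We show that it does not deteriorate. To predict at $x$, intersect the intervals of the neighbors of $x$, nearest first. When an interval misses the current intersection, return the point of the intersection closest to that interval. With exact labels, this is the nearest neighbor rule. With intervals, the nearest example leaves room for later ones to correct it, and this gain always outweighs the lost precision.

Our contributions are as follows:

- We show that selecting a value from the nearest interval costs an additive term of order $q^2$. No rule using a fixed number of neighbors has risk bounded by a multiple of $R^\star$.
- We identify the limit law of the intersection rule for arbitrary interval-generating processes. This gives a Cover–Hart inequality for the limiting loss.
- Under the model of Cheng et al., we prove that the limiting squared risk satisfies $R^\star<R_q<2R^\star$ whenever $R^\star>0$. As $q\to\infty$, it converges to a value in $[\frac43R^\star,2R^\star]$. The constants $\frac43$ and $2$ are sharp.
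- We derive a finite-sample bound that holds for the best neighborhood size, although the rule has no such parameter.

The main result is an asymptotic comparison of two interpolating rules. It does not say that intervals carry more information than labels.

## 2 Related Work

**Interval targets.** Pukdee et al. (2025) extended the analysis of the limiting method to Lipschitz classes without realizability, for deterministic labels. Their agnostic bound contains the mean width of certain tightened intervals and a distribution-dependent multiple of the best risk. Our asymptotic bound has no width term and has a sharp universal constant. Drouin et al. (2017) trained trees on intervals, and Nguyen & Hocking (2025) evaluated a method that minimizes a hinge loss over $k$ neighbors. Hüllermeier & Beringer (2006) used neighbors with finite candidate sets. We know of no earlier Cover–Hart inequality for interval targets.

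**Nearest neighbors and interpolation.** Devroye (1981) used differentiation of measures to treat the Cover–Hart inequality without continuity assumptions, and we use the same device. The nearest neighbor rule is the basic example of *tempered* overfitting (Mallinar et al., 2022). Averaging over a growing neighborhood can achieve consistency (Stone, 1977), even while interpolating (Belkin et al., 2019). Averaging midpoints in this way is consistent in our setting too. Our question concerns the rule with no smoothing parameter.

**Related constructions.** Our rule is a backward iteration of random maps (Propp & Wilson, 1996; Diaconis & Freedman, 1999). It resembles the intersection of confidence intervals (Goldenshluger & Nemirovski, 1997) and lexicase selection (Helmuth et al., 2015). Its limit law belongs to a family described by Jones (1994), whose quantiles are M-quantiles (Breckling & Chambers, 1988) or expectiles (Newey & Powell, 1987). The exponent in our noiseless rate is familiar from regression with errors at an endpoint (Hall & Van Keilegom, 2009; Jirak et al., 2014).

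## 3 Regression with Interval Targets

**Notations.** The pair $(x,y)$ has an arbitrary distribution on $\mathbb R^d\times\mathbb R$ with $y$ bounded. Write
$$R(f)=\mathbb E(f(x)-y)^2,\quad f^\star(x)=\mathbb E[y\mid x],\quad \sigma^2(x)=\operatorname{Var}(y\mid x),\quad R^\star=R(f^\star).$$
The learner sees $n$ independent copies of $(x,S)$, where $S=[\underline y,\overline y]$ contains $y$. For a test instance $x$, the subscript $(i)$ denotes its $i$-th nearest training example. Ties are broken by independent uniform marks. The surrogate limiting loss and its risk are
$$\psi(z,S)=(\underline y-z)_++(z-\overline y)_+,\qquad R^\psi(f)=\mathbb E\,\psi(f(x),S).$$

### 3.1 Data Generation Process

The process of Cheng et al. (2023) can be written as $S=[y-U,\,y+V]$. Here $(U,V)$ is independent of $(x,y)$ and uniform on $\{u,v\ge0:u+v\le q\}$. Both margins have distribution function
$$G(s)=1-(1-s/q)_+^2\quad(s\ge0),\qquad G(s)=0\quad(s<0).$$
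The interval laws for two labels at distance $\delta$ have total variation distance
$$G(\delta)\le 2\delta/q. \tag{1}$$
We assume this process unless stated otherwise. No condition on the ambiguity degree is needed.

### 3.2 The Fully Supervised Benchmark

We use the following standard fact.

**Lemma 3.1.** *For every bounded measurable $\varphi$, every fixed $i$, and almost every $x$, we have $\mathbb E|\varphi(x_{(i)})-\varphi(x)|\to0$.*

Applied to $f^\star$ and $\sigma^2$, the lemma shows that the expected risk of the exact-label prediction $y_{(1)}$ converges to $2R^\star$.

## 4 The Proposed Methods

We first examine rules that read a fixed number of intervals. We then introduce a rule that lets the intervals determine this number. Proofs are in the appendices.

### 4.1 The Selection Method

The selection strategies of Cheng et al. replace an interval by one of its points.

**Theorem 4.1.** *Predicting an endpoint of $S_{(1)}$ (always the left or always the right) has limiting expected risk $2R^\star+q^2/6$. Predicting its midpoint has limiting expected risk $2R^\star+q^2/24$. Moreover, any rule that uses only the features and $S_{(1)},\dots,S_{(k)}$ has expected risk at least $q^2/(128k^2)$ on some distribution with $R^\star=0$.*

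A Cover–Hart inequality therefore requires an unbounded number of neighbors.

### 4.2 The Limiting Nearest Neighbor Rule

Let $\Pi_S(z)$ be the point of $S$ closest to $z$. We define
$$\widehat f_n(x)=\Pi_{S_{(1)}}\circ\Pi_{S_{(2)}}\circ\cdots\circ\Pi_{S_{(n)}}(0). \tag{2}$$
The map $\Pi_I\circ\Pi_S$ equals $\Pi_{I\cap S}$ if $I$ and $S$ meet, and is constant otherwise. Hence (2) is the procedure described in the introduction. Since $\widehat f_n(x)\in S_{(1)}$, its training limiting loss is zero whenever the training instances are distinct.

Call an example *decisive at level $t$* if $\underline y>t$ or $\overline y\le t$.

**Lemma 4.2.** *If some example is decisive at level $t$, then $\widehat f_n(x)>t$ exactly when the nearest such example has $\underline y>t$. Moreover, $\widehat f_n(x)$ minimizes $\sum_i2^{-i}\psi(z,S_{(i)})$ over $z$.*

Thus (2) is a locally weighted limiting method. To describe its limit, put
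$$a_x(t)=\Pr[\underline y>t\mid x],\qquad b_x(t)=\Pr[\overline y\le t\mid x].$$

**Theorem 4.3.** *Let $(x,S)$ have any distribution with bounded endpoints. For every $t$ and almost every $x$ with $a_x(t)+b_x(t)>0$,*
$$\Pr[\widehat f_n(x)>t]\longrightarrow\frac{a_x(t)}{a_x(t)+b_x(t)}.$$
*Furthermore, with $0/0=0$,*
$$\lim_{n\to\infty}\mathbb E R^\psi(\widehat f_n)=\mathbb E\int\frac{2a_x(t)b_x(t)}{a_x(t)+b_x(t)}\,dt\le2\inf_fR^\psi(f).$$

Theorem 4.3 measures error against a fresh interval. We now turn to error against the hidden label.

### 4.3 Comparison with Exact Labels

For a bounded, nonconstant random variable $y$, define the law of $T$ by
$$\Pr[T>t]=\frac{\mathbb E\,G(y-t)}{\mathbb E\,G(|y-t|)}. \tag{3}$$
If $y$ is constant, set $T=y$. By Theorem 4.3, $\widehat f_n(x)$ converges in law to the variable $T_x$ built in this way from the law of $y$ given $x$. The following inequality is our main technical result.

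**Theorem 4.4.** *Let $y'$ be an independent copy of $y$, and let $D=|y-y'|$. For every $q>0$,*
$$\mathbb E(T-\mathbb Ey)^2\le\operatorname{Var}(y)-\frac1{216}\,\mathbb E\min\{D^3/q,\ qD\}.$$

In general $\mathbb ET\ne\mathbb Ey$. The theorem says that the reduction in variance always pays for this bias.

**Theorem 4.5.** *For every distribution of $(x,y)$ with bounded $y$ and every $q>0$, the limit $R_q=\lim_n\mathbb ER(\widehat f_n)$ exists, and*
$$R_q\le2R^\star-\frac1{216}\,\mathbb E\min\{|y-y'|^3/q,\ q|y-y'|\},$$
*where $y,y'$ are conditionally independent labels of the same instance. If $R^\star=0$, then $R_q=0$. Otherwise $R^\star<R_q<2R^\star$.*

Hiding the labels in intervals therefore strictly improves the limiting risk on every noisy problem. The next result shows that the constant is optimal and that the choice of loss matters.

**Theorem 4.6.** *Fix $q>0$.*

1. *Consider the loss $|z-y|^p$ with $p\ge1$. Along a suitable sequence of distributions, the ratio of limiting risk to Bayes risk tends to $p/(p-1)$ for $\widehat f_n$, read as $\infty$ when $p=1$. For the exact-label rule, it tends to $2$.*
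2. *For squared loss, no rule whose prediction always lies in $S_{(1)}$ satisfies a Cover–Hart inequality with a constant below $2$.*

As $q\to\infty$, (3) tends to $\mathbb E(y-t)_+/\mathbb E|y-t|$. This is the tail of an expectile of $y$ taken at a uniformly random level.

**Theorem 4.7.** *The limit $R_\infty=\lim_{q\to\infty}R_q$ exists and satisfies*
$$\tfrac43R^\star\le R_\infty\le2R^\star.$$
*Both constants are sharp.*

Averaging $k$ exact neighboring labels has limiting risk $(1+1/k)R^\star$. In this sense, very wide intervals are worth between one and three exact labels.

### 4.4 Finite-Sample Analysis

Let $F_x^{-1}$ be the quantile function of $y$ given $x$, and put
$$W(x,x')=\sup_{0<\tau<1}|F_x^{-1}(\tau)-F_{x'}^{-1}(\tau)|.$$
For additive noise independent of $x$, this is $|f^\star(x)-f^\star(x')|$.

**Theorem 4.8.** *Conditionally on $x$, the training instances, and their ordering,*
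$$\sqrt{\mathbb E\big(\widehat f_n(x)-f^\star(x)\big)^2}\le\sigma(x)+\min_{1\le k\le n}\Big\{\max_{i\le k}W(x_{(i)},x)+\frac{\sqrt2\,q}{k}\Big\}.$$

The width $q$ enters only the remainder, and the bound selects the best $k$ separately at each $x$.

**Corollary 4.9.** *Suppose that $x$ has a density on $[0,1]^d$ bounded away from zero, and that $W(x,x')\le L\|x-x'\|^\beta$ for some $L>0$ and $0<\beta\le1$. Then, for a constant $C$ independent of $n$,*
$$\mathbb ER(\widehat f_n)\le R^\star+\big(\sqrt{R^\star}+Cn^{-\beta/(\beta+d)}\big)^2.$$
*For noiseless labels and uniform $x$, the resulting rate $n^{-2\beta/(\beta+d)}$ is minimax optimal among all learners from interval targets.*

## 5 Worked Examples

We report exact calculations and have run no experiments. Let $y=f^\star(x)\pm1$ with equal probabilities, so that $R^\star=1$, and let $q\ge2$. Equation (3) gives
$$\Pr\big[|T_x-f^\star(x)|\le t\big]=\frac{2(q-1)t}{2q-1-t^2},\qquad0\le t\le1.$$
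Hence $R_q=2-4(q-1)\big(w\operatorname{artanh}(1/w)-1\big)$, where $w=\sqrt{2q-1}$.

| Limiting squared risk | $q=2$ | $q=5$ | $q=13$ | $q\to\infty$ |
|---|---|---|---|---|
| Endpoint of the nearest interval | 2.67 | 6.17 | 30.17 | $\infty$ |
| Midpoint of the nearest interval | 2.17 | 3.04 | 9.04 | $\infty$ |
| Exact nearest label | 2 | 2 | 2 | 2 |
| Rule (2) | **1.44** | **1.36** | **1.34** | **4/3** |

For uniformly distributed noise, the same calculation gives $R_\infty=(3\pi-8)R^\star\approx1.42R^\star$.

## 6 Conclusion

We proved a sharp Cover–Hart theorem for regression with interval targets. A parameter-free local limiting method fits every interval, is minimax optimal for noiseless Hölder targets, and has smaller limiting risk under noise than its fully supervised counterpart. We have not determined which other margin distributions satisfy Theorem 4.4, or whether the lower bound $\frac43R^\star$ holds at every finite $q$.

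## References

Belkin, M., Rakhlin, A., and Tsybakov, A. B. Does data interpolation contradict statistical optimality? In *AISTATS*, 2019.

Breckling, J. and Chambers, R. M-quantiles. *Biometrika*, 75, 1988.

Cheng, X., Cao, Y., Li, X., An, B., and Feng, L. Weakly supervised regression with interval targets. In *ICML*, 2023.

Cover, T. M. Estimation by the nearest neighbor rule. *IEEE Trans. Information Theory*, 14, 1968.

Cover, T. M. and Hart, P. E. Nearest neighbor pattern classification. *IEEE Trans. Information Theory*, 13, 1967.

Devroye, L. On the inequality of Cover and Hart in nearest neighbor discrimination. *IEEE TPAMI*, 3, 1981.

Diaconis, P. and Freedman, D. Iterated random functions. *SIAM Review*, 41, 1999.

Drouin, A., Hocking, T., and Laviolette, F. Maximum margin interval trees. In *NeurIPS*, 2017.

Goldenshluger, A. and Nemirovski, A. On spatially adaptive estimation of nonparametric regression. *Mathematical Methods of Statistics*, 6, 1997.

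Hall, P. and Van Keilegom, I. Nonparametric "regression" when errors are positioned at end-points. *Bernoulli*, 15, 2009.

Helmuth, T., Spector, L., and Matheson, J. Solving uncompromising problems with lexicase selection. *IEEE Trans. Evolutionary Computation*, 19, 2015.

Hüllermeier, E. and Beringer, J. Learning from ambiguously labeled examples. *Intelligent Data Analysis*, 10, 2006.

Jirak, M., Meister, A., and Reiß, M. Adaptive function estimation in nonparametric regression with one-sided errors. *Annals of Statistics*, 42, 2014.

Jones, M. C. Expectiles and M-quantiles are quantiles. *Statistics & Probability Letters*, 20, 1994.

Mallinar, N., Simon, J. B., Abedsoltan, A., Pandit, P., Belkin, M., and Nakkiran, P. Benign, tempered, or catastrophic: Toward a refined taxonomy of overfitting. In *NeurIPS*, 2022.

Newey, W. K. and Powell, J. L. Asymmetric least squares estimation and testing. *Econometrica*, 55, 1987.

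Nguyen, T. L. and Hocking, T. D. Interval regression: A comparative study with proposed models. arXiv:2503.02011, 2025.

Propp, J. G. and Wilson, D. B. Exact sampling with coupled Markov chains and applications to statistical mechanics. *Random Structures & Algorithms*, 9, 1996.

Pukdee, R., Ke, Z., and Gupta, C. Learning from interval targets. In *NeurIPS*, 2025. arXiv:2510.20925.

Stone, C. J. Consistent nonparametric regression. *Annals of Statistics*, 5, 1977.

## A Proofs about the Problem Setting

### A.1 Proof of Lemma 3.1

For $x$ in the support of the instance distribution, the distance $\rho$ to its $(i+1)$-st neighbor tends to zero almost surely. Condition on $\rho$ and on that neighbor's tie-breaking mark. The first $i$ neighbors, listed in random order, are then independent. Their common law is a mixture of the instance distribution conditioned on the open and closed balls of radius $\rho$ around $x$.

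By the Lebesgue–Besicovitch differentiation theorem, the averages of $|\varphi-\varphi(x)|$ over such balls tend to zero for almost every $x$. Bound the $i$-th term by the sum of all $i$ terms and apply dominated convergence. ∎

### A.2 Proof of Theorem 4.1

The prediction is $y_{(1)}+e$, where $e\in\{-U,V,(V-U)/2\}$ is independent of the labels. Lemma 3.1 gives $\mathbb E(y_{(1)}-y)\to0$, so the expected risk tends to $2R^\star+\mathbb Ee^2$. The first two claims follow from $\mathbb EU^2=\mathbb EV^2=q^2/6$ and $\mathbb E[UV]=q^2/12$.

For the last claim, compare $y\equiv0$ with $y\equiv\delta=q/(4k)$. By (1), the two laws of the information available to the rule have total variation distance at most $1/2$. Since $z^2+(z-\delta)^2\ge\delta^2/2$, the two risks sum to at least $\delta^2/4$. One of them is at least $\delta^2/8$. ∎

## B Proofs about the Limit Law

### B.1 Proof of Lemma 4.2

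If $\underline y>t$, then $\Pi_S(z)>t$ for all $z$. If $\overline y\le t$, then $\Pi_S(z)\le t$ for all $z$. Otherwise $\Pi_S(z)>t$ exactly when $z>t$. This proves the first claim.

For the second, use
$$\psi(z,S)=\int\big(\mathbb I[z\le t<\underline y]+\mathbb I[\overline y\le t<z]\big)\,dt. \tag{4}$$
Since $2^{-i}>\sum_{j>i}2^{-j}$, agreeing with the nearest decisive example minimizes the weighted integrand at every level $t$. ∎

### B.2 Proof of Theorem 4.3

Fix $t$, and write $a_i=a_{x_{(i)}}(t)$ and $c_i=a_i+b_{x_{(i)}}(t)$. Conditionally on the ordered instances, Lemma 4.2 gives, for every $k\le n$,
$$0\le\Pr[\widehat f_n(x)>t]-\sum_{i\le k}a_i\prod_{j<i}(1-c_j)\le\prod_{j\le k}(1-c_j).$$
Take expectations and let $n\to\infty$, using Lemma 3.1. Letting $k\to\infty$ and summing the geometric series proves the first claim.

By (4),
$$\mathbb E[\psi(z,S)\mid x]=\int\big(a_x(t)\mathbb I[z\le t]+b_x(t)\mathbb I[z>t]\big)\,dt.$$
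The formula for the limit follows by dominated convergence. The display is at least $\int\min(a_x,b_x)$ for every $z$, and $2ab/(a+b)\le2\min(a,b)$. ∎

## C Proof of Theorem 4.4

By translation and scaling, assume $\mathbb Ey=0$ and $q=1$. We may also assume that $y$ is nonconstant. For $u\ge0$, write $\tilde u=\min(u,1)$, so that $G(u)=\tilde u(2-\tilde u)$. Put
$$a(t)=\mathbb EG(y-t),\quad b(t)=\mathbb EG(t-y),\quad c=a+b,\quad F(t)=\Pr[y\le t].$$
The functions $a$ and $b$ are Lipschitz, and $c$ is bounded away from zero. We write $\mathbb E[\,\cdot\,;E]$ for an expectation restricted to the event $E$.

We will bound $\mathbb ET^2-\mathbb Ey^2$ by the expectation of an explicit function of $D$, and then show that this function is negative.

**Step 1: an identity.** For $u,v\ge0$, define
$$K(u,v)=\int_0^{u+v}G-\int_0^uG-\int_0^vG\ \ge0,\qquad Q(t)=\mathbb E[K(t-y',y-t);\,y'<t<y].$$
The function $Q$ is Lipschitz with compact support, and $Q'=Fa-(1-F)b$ almost everywhere. By (3), $\Pr[T>t]-\Pr[y>t]=Q'/c$. Integration by parts gives
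$$\mathbb ET^2-\mathbb Ey^2=2\int\frac tc\,Q'\,dt=2\int\frac Q{c^2}\,(tc'-c)\,dt. \tag{5}$$

For $0\le u<1$ and $z=1-u$,
$$\frac{\partial_uK(u,v)}{G'(u)}=\frac{z^2-(z-v)_+^2}{2z}.$$
This ratio is nonincreasing in $u$ and equals $G(v)/2$ at $u=0$. Both $K(\cdot,v)$ and $G$ vanish at zero and are constant on $[1,\infty)$. Consequently,
$$u\mapsto K(u,v)/G(u)\text{ is nonincreasing},\qquad\text{and}\qquad Q\le ab/2. \tag{6}$$

**Step 2: a bound on the integrand.** Fix $t>0$ that is not an atom of $y$. Then $b>0$. With $u=t-y'$ and $v=y-t$, put
$$A=\mathbb E[v;v>0],\quad B=\mathbb E[u;u>0],\quad r=\mathbb E[\tilde u;u>0],\quad w=\mathbb E[1-\tilde u^2;u>0].$$
We have $t=B-A$, $r\le b$, $1-a\ge F$, and $c'\le b'=2\mathbb E[1-\tilde u;u>0]$.

Set $\lambda=(r/b)^2$. Since $\lambda c^2\le(r+a)^2$,
$$tc'-c+\lambda c^2\le\underbrace{Bb'+r^2-Fb}_{X}-\underbrace{\big(Ab'+(1-F)b+Fa-2ar\big)}_{Y}. \tag{7}$$

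The term $Y$ is the expectation, restricted to $u,v>0$, of
$$2v(1-\tilde u)+G(u)+G(v)-2\tilde uG(v).$$
This expression is at least $2(1-\tilde u^2)G(v)$. It suffices to check this for $u,v\le1$, where the difference is
$$G(u)(1-v)^2+(1-u)v^2-u(1-u)G(v)\ \ge\ u(1-v)^2+(1-u)v^2-u(1-u)=(u-v)^2.$$
Hence $Y\ge2aw$.

Next put $u'=t-y$. By symmetrization, $X$ is the expectation, restricted to $u,u'>0$, of
$$u(1-\tilde u')+u'(1-\tilde u)+\tilde u\tilde u'-\tfrac12\big(G(u)+G(u')\big).$$
With $z=(1-\min(u,u'))_+$ and $D=|u-u'|$, this expression equals
$$\xi(z,D)=\begin{cases}z(D-z/2),&z\le D,\\ D^2/2,&z\ge D.\end{cases}$$
Likewise, $2bw$ is the restricted expectation of $G(u)(1-\tilde u'^2)+G(u')(1-\tilde u^2)$. One of these two nonnegative terms equals
$$\zeta(z,D)=G(z)G(1-z+D).$$
Thus $Y\ge(a/b)Z$, where $Z=\mathbb E[\zeta;\,y,y'<t]$.

With $\eta=a/c$, we have
$$\frac{ab}{c^2}\Big(X-\frac abZ\Big)=\eta X-\eta^2(X+Z)\le\frac{X^2}{4(X+Z)}\le\frac14\,\mathbb E\Big[\frac{\xi^2}{\xi+\zeta};\,y,y'<t\Big].$$
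The last step is the Cauchy–Schwarz inequality, with $0/0=0$. Combining this with (7) and $0\le Q\le ab/2$ gives
$$\frac Q{c^2}(tc'-c)\le-\lambda Q+\frac18\,\mathbb E\Big[\frac{\xi^2}{\xi+\zeta};\,y,y'<t\Big]. \tag{8}$$

**Step 3: the negative term.** The function $\kappa(u)=\tilde u/G(u)=1/(2-\tilde u)$ is nondecreasing. Fix $v$, and weight the law of $u$ by $G(u)$. By (6) and Chebyshev's association inequality,
$$\mathbb E[\kappa(u)K(u,v);u>0]\le\frac rb\,\mathbb E[K(u,v);u>0].$$
Integrate over $v>0$ and use $\lambda\ge\frac43\frac rb-\frac49$. With the nondecreasing function $\omega=\frac43\kappa-\frac49$, we obtain
$$\lambda Q\ge\mathbb E[\omega(t-y')K(t-y',y-t);\,y'<t<y]. \tag{9}$$

**Step 4: integration over $t$.** For $t<0$, apply Steps 2 and 3 to $-y$. This reflects the last term of (8) and replaces $\omega(t-y')$ by $\omega(y-t)$ in (9). Define
$$\Lambda(D)=\frac12\int_0^1\frac{\xi(z,D)^2}{\xi(z,D)+\zeta(z,D)}\,dz,\qquad\Phi(D)=\int_0^D\omega(u)K(u,D-u)\,du.$$
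On each half-line, the last term of (8) integrates to at most $\frac14\mathbb E\Lambda(D)$.

For the negative terms, fix $y'<y$ and pair the levels $t_1=y'+u$ and $t_2=y-u$, where $0<u<D/2$. Both have the same value of $K$, and each receives weight at least $\omega(u)$. Since $t_1<0$ or $t_2>0$, at least one receives weight $\omega(D-u)$. The pair $(y',y)$ therefore contributes at least $\Phi(D)$, and the total contribution is at least $\mathbb E[\Phi(D);y'<y]=\frac12\mathbb E\Phi(D)$. By (5),
$$\mathbb ET^2-\mathbb Ey^2\le\mathbb E[\Lambda(D)-\Phi(D)]. \tag{10}$$

**Step 5: an inequality in one variable.** It remains to prove that $\Phi(D)-\Lambda(D)\ge\min(D^3,D)/216$.

*Case $0<D\le1$.* Here $K(u,D-u)=(2-D)u(D-u)$, and $\omega$ is convex on $[0,1]$. Jensen's inequality gives
$$\Phi(D)\ge\frac{(2-D)D^3}6\,\omega(D/2)=\frac{2(4-D^2)}{27(4-D)}D^3\ge\frac2{27}D^3.$$
For $z\le D$, we have $\zeta=z(2-z)$, so $\xi/(\xi+\zeta)\le D/(D+2)$. Also $\int_0^D\xi\,dz=D^3/3$. On $[D,1]$, the function $\zeta$ is log-concave and equals $G(D)$ at both ends, so $\xi+\zeta\ge D(4-D)/2$. Therefore
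$$\Lambda(D)\le D^3\Big[\frac D{6(D+2)}+\frac{1-D}{4(4-D)}\Big]\le\frac5{72}D^3,$$
because the bracket is concave with its maximum at $D=2/5$. The claim follows from $\frac2{27}-\frac5{72}=\frac1{216}$. At $D=1$ the bracket equals $\frac1{18}$, so $\Phi(1)-\Lambda(1)\ge\frac1{54}$.

*Case $D\ge1$.* Differentiation gives
$$\Phi'(D)=\int_0^1s^2\,\omega(D-1+s)\,ds,\qquad\Lambda'(D)=\frac12\int_0^1z\Big[1-\Big(\frac{2-z}{D+2-3z/2}\Big)^2\Big]dz.$$
On $[1,2]$, monotonicity and Jensen's inequality give $\Phi'\ge\frac13\omega(\frac34)=\frac{28}{135}$. The fraction inside $\Lambda'$ is at least $\frac25$, so $\Lambda'\le\frac{21}{100}$. On this interval, therefore,
$$\Phi-\Lambda\ge\frac1{54}+\frac{28}{135}-\frac{21}{100}>\frac2{216}.$$
On $[2,\infty)$, we have $\Phi'-\Lambda'\ge\frac8{27}-\frac14>\frac1{216}$. This proves the claim, and (10) proves the theorem. ∎

## D Proofs about the Limiting Risk

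### D.1 Proof of Theorem 4.5

Apply Theorem 4.3 at all rational levels. For almost every $x$, this shows that $\widehat f_n(x)$ converges in law to $T_x$. The predictions are uniformly bounded, so
$$\mathbb ER(\widehat f_n)=R^\star+\mathbb E(\widehat f_n(x)-f^\star(x))^2\longrightarrow R^\star+\mathbb E(T_x-f^\star(x))^2.$$
Now apply Theorem 4.4 conditionally on $x$. If $\sigma(x)>0$, then $y\ne y'$ with positive conditional probability, and $T_x$ has a continuous distribution function. These two facts give the strict inequalities. ∎

### D.2 Proof of Theorem 4.6

Let $y$ be independent of $x$, equal to $\delta\in(0,q]$ with probability $\varepsilon$, and equal to $0$ otherwise. As $\varepsilon\to0$, the Bayes prediction tends to zero and the Bayes risk is $(1+o(1))\varepsilon\delta^p$. The exact-label rule has risk $2\varepsilon(1-\varepsilon)\delta^p$.

For $0<t<\delta$,
$$\Pr[T>t]=\frac{\varepsilon G(\delta-t)}{\varepsilon G(\delta-t)+(1-\varepsilon)G(t)}.$$
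The limiting risk of our rule is $(1-\varepsilon)\mathbb ET^p+\varepsilon\mathbb E(\delta-T)^p$. As $\varepsilon\to0$, its ratio to the Bayes risk tends to
$$1+p\int_0^1s^{p-1}\frac{G(\delta(1-s))}{G(\delta s)}\,ds.$$
For $p>1$ this follows by dominated convergence. For $p=1$ the integral diverges and Fatou's lemma applies.

As $\delta\to0$, the quotient tends to $(1-s)/s$ and is bounded by twice this limit. For $p>1$, the ratio therefore tends to $1+1/(p-1)$. A diagonal sequence proves the first part.

For the second part, let $y=\pm M$ with equal probabilities, independently of $x$. A prediction in $S_{(1)}$ is within $q$ of $y_{(1)}$, so its root mean squared error is at least $\sqrt2M-q$. Since $R^\star=M^2$, it suffices to let $M\to\infty$. ∎

### D.3 Proof of Theorem 4.7

Work conditionally on $x$, with $y$ centered and nonconstant. Let $[y_-,y_+]$ be the convex hull of its support. Since $qG(s)/2\to s_+$, the law (3) converges to that of a variable $T_\infty$ on this interval satisfying
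$$2\Pr[T_\infty\le t]-1=h(t):=\frac t{m(t)},\qquad m(t)=\mathbb E|y-t|.$$
Boundedness gives the existence of $R_\infty$, and Theorem 4.5 gives the upper bound.

Inside $(y_-,y_+)$, taking right derivatives, we have $m-tm'=2\mathbb E[y;y>t]>0$. Thus $h$ is strictly increasing and $h(T_\infty)$ is uniform on $[-1,1]$. Also,
$$\mathbb E\,m(T_\infty)^2=\frac12\int_{y_-}^{y_+}(m-tm')\,dt=\mathbb E[y(y-y_-)]=\mathbb Ey^2.$$

Each tangent line $\alpha t+\gamma$ of the convex function $m$ at an interior point has $\gamma=m-tm'>0$. Dividing $m\ge\alpha t+\gamma$ by $m$ gives $1/m\le(1-\alpha h)/\gamma$, with equality at the point of tangency. Hence $1/m$ is a positive concave function of $h$, and $m^2=\varphi(h)$ for a convex function $\varphi$.

Since $t^2=h^2m^2$,
$$\mathbb ET_\infty^2-\frac13\mathbb Ey^2=\int_0^1\Big(h^2-\frac13\Big)\frac{\varphi(h)+\varphi(-h)}2\,dh\ge0.$$
The inequality holds because both factors are nondecreasing and the first has integral zero.

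Equality holds for symmetric two-point noise, where $m$ is constant on $[y_-,y_+]$. The two-point laws of Appendix D.2, with $G(s)$ replaced by $s_+$ and $\varepsilon\to0$, show that the constant $2$ is sharp. ∎

## E Proofs of the Finite-Sample Bounds

### E.1 Proof of Theorem 4.8

Fix $k$. Write $y_{(i)}=F_{x_{(i)}}^{-1}(\tau_i)$ with independent uniform variables $\tau_i$. Let $S_i^0$ be the translate of $S_{(i)}$ whose hidden label is $F_x^{-1}(\tau_i)$. The intervals $S_i^0$ are independent and have the law of $S$ given $x$.

Put $P=\Pi_{S_1^0}\circ\cdots\circ\Pi_{S_k^0}$. The law of $T_x$ is invariant under one such random projection, because
$$a+(1-a-b)\frac a{a+b}=\frac a{a+b}.$$
Hence $T=P(T')$ has this law when $T'$ is an independent copy of $T_x$.

The projection $\Pi_S(z)$ is the median of $\underline y,z,\overline y$. It is therefore $1$-Lipschitz in these three arguments for the maximum norm. The range of $P$ has length $\ell_k$, the length of $\bigcap_{i\le k}S_i^0$, which is zero if the intersection is empty. It follows that
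$$|\widehat f_n(x)-T|\le\max_{i\le k}W(x_{(i)},x)+\ell_k.$$

By Jensen's inequality and translation invariance,
$$\begin{aligned}\mathbb E\ell_k^2&=\iint\Pr[t,t'\in S\mid x]^k\,dt\,dt'\le\iint\Pr\big[t,t'\in[-U,V]\big]^k\,dt\,dt'\\&=\mathbb E\Big(\min_{i\le k}U_i+\min_{i\le k}V_i\Big)^2\le\frac{8q^2}{(2k+1)(2k+2)}\le\frac{2q^2}{k^2}.\end{aligned}$$
Here we used $\Pr[\min_iU_i>s]=(1-s/q)_+^{2k}$. Theorem 4.4 gives $\mathbb E(T-f^\star(x))^2\le\sigma^2(x)$, and Minkowski's inequality completes the proof. ∎

### E.2 Proof of Corollary 4.9

Let $\rho_k=\|x_{(k)}-x\|$. The probability mass of the ball of radius $\rho_k$ around $x$ has law $\mathrm{Beta}(k,n+1-k)$, whose second moment is at most $2k^2/n^2$. This mass is at least a constant multiple of $\rho_k^d$. Since $\beta\le d$, Jensen's inequality gives $\mathbb E\rho_k^{2\beta}\le C(k/n)^{2\beta/d}$. Apply Theorem 4.8 with $k=\lceil n^{\beta/(\beta+d)}\rceil$, and integrate using Minkowski's inequality.

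For the lower bound we use Assouad's hypercube argument. Divide $[0,1]^d$ into $N^d$ equal cubes $I_j$, where $N=\lceil n^{1/(\beta+d)}\rceil$. Put
$$g_j(x)=\gamma\operatorname{dist}(x,\mathbb R^d\setminus I_j)^\beta,\qquad\gamma=\min(L/2,q/4).$$
For every $\theta\in\{0,1\}^{N^d}$, the noiseless target $\sum_j\theta_jg_j$ satisfies the Hölder condition. By (1), changing one coordinate of $\theta$ changes the sample law by at most $2n\gamma N^{-\beta-d}/q\le1/2$ in total variation.

The two-point argument of Appendix A.2 now applies at each point of $I_j$. Averaged over $\theta$, the risk of any learner on that cube is at least $\frac18\int g_j^2$. Summing over the cubes gives a positive constant times $N^{-2\beta}$, which has order $n^{-2\beta/(\beta+d)}$. ∎
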